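# The Approximation Ratio of Optimal Brain Surgeon: Random Weights, Arbitrary Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-shot pruning of a neuron whose weights are independent centered Gaussians and whose inputs have an arbitrary positive definite covariance. We compare the greedy Optimal Brain Surgeon (OBS) rule with the best sparse weight vector under squared error. All guarantees hold with high probability over the weights. At any fixed pruning rate $q<1/2$, the error of OBS is at most a constant times the optimal error at any fixed rate above $2q$. The constant depends only on the two rates. For small $q$, we find the approximation ratio to leading order. No method removes more than $(\frac23+o(1))\log(1/q)/\log\log(1/q)$ times as many weights as OBS at the same error, and some covariances attain this factor. A damping term built from Lewis weights extends the first guarantee to any two fixed rates $q<q'<1$. Finally, for Gaussian inputs, early exit along the OBS order competes with every adaptive scheme in the number of inputs skipped, up to a factor of the same form.

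## 1. Introduction

One-shot pruning removes weights from a trained model without further training. Koyuncu [13] explained its success for a neuron with isotropic random weights: after magnitude pruning at rate $q$, the similarity to the original neuron concentrates at a large, explicit value. The analysis was later extended to deep random networks [14]. Euclidean similarity, however, measures the output error only when the inputs are isotropic. Practical methods therefore use the input covariance. A basic such method is Optimal Brain Surgeon (OBS) [11], which repeatedly removes the weight that is cheapest to compensate for. It is run exactly in [9] and approximated in SparseGPT [8].

How much does this greedy rule lose against the best mask? The possibility of a large loss has motivated combinatorial pruning methods [2, 19]. For worst-case weights and singular covariances, it is NP-hard to decide whether almost all or almost none of the weights can be removed at zero error. This restates the hardness of overdetermined linear systems [10]. Known guarantees for greedy and second-order methods assume a nearly sparse target [5], or depend on the conditioning of the problem [6, 18]. Other works estimate pruning limits from the Hessian spectrum [20], or bound the error of a randomized greedy scheme in wide networks [7].

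We show that the random-weight model of [13] removes the need for any condition on the covariance beyond invertibility. To our knowledge, this is the first comparison of OBS with the best mask that is uniform over all covariances. The main observation is that OBS, by keeping a weight, certifies that the weight lies outside an interval containing zero. After $k$ removals, these intervals can have total probability of order $k$ only. An expensive step thus forces a particular structure on the covariance, and that structure makes every substantially larger mask expensive too.

Section 2 defines OBS. Section 3 compares it with the best mask, and Section 4 treats conditional computation. All proofs appear in the appendices.

## 2. Optimal Brain Surgeon

Consider a neuron with weights $\mathbf w\in\mathbb R^n$ and a random input $\mathbf X$ such that $\Sigma\triangleq\mathrm E[\mathbf X\mathbf X^T]$ is positive definite. Replacing $\mathbf w$ by $\mathbf v$ changes the local field by a mean squared error of $(\mathbf w-\mathbf v)^T\Sigma(\mathbf w-\mathbf v)$. Sections 2 and 3 use only this quadratic form. They thus apply equally when $\Sigma$ is the Hessian of a quadratic loss for a whole layer or network.

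Let $K\triangleq\Sigma^{-1}$. For a set $Q\subset\{1,\ldots,n\}$ of removed weights, define

$$\boldsymbol\mu(Q)\triangleq K_{:,Q}K_{QQ}^{-1}\mathbf w_Q,\qquad D(Q)\triangleq\mathbf w_Q^TK_{QQ}^{-1}\mathbf w_Q. \tag{1}$$

By least squares, the best vector that vanishes on $Q$ is $\mathbf w-\boldsymbol\mu(Q)$, and its error is $D(Q)$. The smallest error of any vector with $m$ zeros is therefore

$$D_{\rm opt}(m)\triangleq\min_{|Q|=m}D(Q).$$

This benchmark allows exhaustive search over masks and full retraining.

Let $K^Q\triangleq K-K_{:,Q}K_{QQ}^{-1}K_{Q,:}$ and $\kappa_j(Q)\triangleq(K^Q_{jj})^{1/2}$. The matrix $K^Q$ is positive semidefinite, and $\kappa_j(Q)$ vanishes exactly for $j\in Q$. As $Q$ grows, $\kappa_j(Q)$ cannot increase and $D(Q)$ cannot decrease. For $i\notin Q$, block inversion gives

$$D(Q\cup\{i\})=D(Q)+\frac{(w_i-\mu_i(Q))^2}{\kappa_i(Q)^2},\qquad \boldsymbol\mu(Q\cup\{i\})=\boldsymbol\mu(Q)+\frac{w_i-\mu_i(Q)}{\kappa_i(Q)^2}K^Q_{:,i}. \tag{2}$$

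OBS starts from $Q_0=\emptyset$. At step $r$, it forms $Q_r$ by adding an index that attains

$$t_r\triangleq\min_{j\notin Q_{r-1}}\frac{|w_j-\mu_j(Q_{r-1})|}{\kappa_j(Q_{r-1})}. \tag{3}$$

Its error after $k$ removals is $D_{\rm obs}(k)\triangleq D(Q_k)=t_1^2+\cdots+t_k^2$. For $\Sigma=I$, OBS is magnitude pruning.

We fix $\Sigma$ and draw the weights $W_1,\ldots,W_n$ independently. We assume that their densities are bounded by $b$, and that for some $L>0$ and $\beta\in(0,\frac12]$,

$$\min\bigl\{\mathrm P(0\le W_j\le x),\ \mathrm P(-x\le W_j\le0)\bigr\}\ge\beta\min\{1,x/L\}\quad\text{for all }j\text{ and }x>0. \tag{4}$$

Standard Gaussian weights satisfy (4) for every $L$, with $\beta=\Phi(L)-\frac12$, where $\Phi$ is the standard normal CDF. Laplace and Cauchy weights also qualify. So do standard Gaussian perturbations of any vector with bounded entries, and that vector may depend on $\Sigma$. Unequal scales can be absorbed into $\Sigma$. Ratios of errors do not depend on $\|\mathbf W\|$, so the Gaussian comparisons below also hold for the uniform weights on the sphere considered in [13].

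## 3. An Approximation Theorem for Pruning

### 3.1. Comparing OBS with the Best Mask

We bound both $D_{\rm obs}$ and $D_{\rm opt}$ through one deterministic quantity. For $k\le k_0<n$, let

$$S(k,k_0)\triangleq\min_{|Q|=k,\ |B|\le k_0-k}\ \sum_{j\notin B}\kappa_j(Q)>0. \tag{5}$$

**Theorem 1** *Let $\Sigma$ be any positive definite matrix. Let the weights be independent, have densities bounded by $b$, and satisfy (4). Let $\epsilon\in(0,1]$, let $k,d\ge1$ be integers, and set $k_0\triangleq\lfloor(1+\epsilon)k/\beta\rfloor$. Suppose $k_0+d\le n$, and write $S=S(k,k_0)$. With probability at least $1-e^{-\epsilon^2k/25}$,*

$$D_{\rm obs}(k)\le\frac{4L^2}{\beta^2}\,\frac{k^3}{S^2}. \tag{6}$$

*With probability at least $1-e^{-d}$,*

$$D_{\rm opt}(k_0+d)\ge\frac1{2\pi e^6b^2}\,\frac{d^3}{S^2}\Bigl(\frac k{e^2n}\Bigr)^{2k/d}. \tag{7}$$

*When both bounds hold, we have, with $C_0\triangleq8\pi e^6(bL/\beta)^2$,*

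$$D_{\rm obs}(k)\le C_0\Bigl(\frac kd\Bigr)^3\Bigl(\frac{e^2n}k\Bigr)^{2k/d}D_{\rm opt}(k_0+d). \tag{8}$$

The covariance enters neither the factor in (8) nor the failure probability. For $\Sigma=I$, we have $S=n-k_0$, and (6) recovers the order $nq^3$ of the magnitude pruning error at small rates $q=k/n$. We have not optimized the constants.

For Gaussian weights, $\beta$ can be taken arbitrarily close to $\frac12$. This gives the following.

**Corollary 2** *Let $\mathbf W\sim N(\mathbf 0,I)$ and $0<2q<q'<1$. There are $C,c>0$, depending only on $q$ and $q'$, such that for every positive definite $\Sigma$, with probability at least $1-Ce^{-cn}$,*

$$D_{\rm obs}(\lceil qn\rceil)\le C\,D_{\rm opt}(\lceil q'n\rceil).$$

No such statement holds for magnitude pruning or Wanda [16], even if the surviving weights are refitted. To see this, give all inputs the same variance, so that the two rules coincide. Let $\eta n$ inputs be independent of everything else, and let the rest be nearly identical to one another. Both rules remove about $q\eta n$ of the independent inputs and incur an error of order $n$. Yet all but one of the near copies can be removed at an arbitrarily small error.

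We next compare the two methods at equal error. Let

$$m^\star(k)\triangleq\max\{m:D_{\rm opt}(m)\le D_{\rm obs}(k)\},\qquad \ell(x)\triangleq\frac{\log x}{\log\log x}.$$

Thus, $m^\star(k)/k$ is the approximation ratio of OBS for the problem of removing as many weights as possible within an error budget.

**Theorem 3** *Let $\mathbf W\sim N(\mathbf 0,I)$. For every $\delta>0$, there are $q_0,C,c>0$ such that the following hold whenever $1\le k\le q_0n$.*

*(a) For every positive definite $\Sigma$, we have $m^\star(k)\le(\frac23+\delta)\,\ell(n/k)\,k$ with probability at least $1-Ce^{-ck}$.*

*(b) For some positive definite $\Sigma$, we have $m^\star(k)\ge(\frac23-\delta)\,\ell(n/k)\,k$ with probability at least $1-Ce^{-ck}$.*

The constant $\frac23$ comes from the exponents $2k/d$ and $3$ in (8). In the example for (b), the inputs form groups that nearly sum to zero, so the weights of a group can be shifted together at almost no cost. The best mask finds an unusually tight cluster of weights and shifts it to zero. OBS commits instead to the weight nearest to zero. By (a), no covariance makes OBS lose more, to leading order.

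### 3.2. Counting the Removable Weights

The minimum in (5) is combinatorial. We now replace it by the solution of a convex program. Given $\lambda>0$, there is a unique $\mathbf p\in(0,1)^n$ such that

$$p_j=\Gamma_{jj}\bigl[(\Sigma+\Gamma)^{-1}\bigr]_{jj}\ \text{ for all }j,\qquad \Gamma\triangleq\operatorname{diag}(\lambda^2/p_1,\ldots,\lambda^2/p_n); \tag{9}$$

see Lemma 10. The $p_j$ are a ridge-regularized form of the $\ell_1$ Lewis weights [4, 15] of $\Sigma^{-1/2}$. Their sum $N\triangleq\sum_jp_j$ takes every value in $(0,n)$ as $\lambda$ varies. It counts the weights that can be removed at a cost of about $\lambda^2$ each, in the following sense. By *damped OBS*, we mean OBS run on $\Sigma+\Gamma$, with its error still measured by $\Sigma$.

**Theorem 4** *Let $\mathbf W\sim N(\mathbf 0,I)$ and $\epsilon\in(0,\frac12)$. There are $C,c>0$, depending only on $\epsilon$, such that the following hold for every positive definite $\Sigma$ and every $\lambda>0$.*

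*(a) With probability at least $1-Ce^{-cN}$, damped OBS removes $\lfloor(1-\epsilon)N\rfloor$ weights with error at most $C\lambda^2N$.*

*(b) With probability at least $1-Ce^{-cN}$, ordinary OBS removes $\lfloor(1-\epsilon)N/2\rfloor$ weights with error at most $C\lambda^2N$.*

*(c) Let $k_1\triangleq\lceil(1+\epsilon)N\rceil$, and let $1\le d\le n-k_1$ be an integer. With probability at least $1-e^{-d}$,*

$$D_{\rm opt}(k_1+d)\ge c\lambda^2\frac{d^3}{N^2}\Bigl(\frac{k_1}{e^2n}\Bigr)^{2k_1/d}.$$

Damping thus removes both the factor 2 and the restriction $q<\frac12$ in Corollary 2.

**Corollary 5** *Let $\mathbf W\sim N(\mathbf 0,I)$ and $0<q<q'<1$. Let $\Sigma$ be positive definite, and choose $\lambda$ so that $N=(q+q')n/2$. With probability at least $1-Ce^{-cn}$, damped OBS removes at least $\lceil qn\rceil$ weights with error at most $C\,D_{\rm opt}(\lceil q'n\rceil)$. Here, $C,c>0$ depend only on $q$ and $q'$.*

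As an example, let $\Sigma$ be circulant with eigenvalues $\sigma_1\le\cdots\le\sigma_n$. By uniqueness, $\Gamma=\gamma I$ for some $\gamma$. Then $N=\sum_i\gamma/(\gamma+\sigma_i)$ and $\lambda^2N=\gamma N^2/n$. Put $q=N/n$, and suppose $1\le N\le n/2$. For white inputs, the error scale $\lambda^2N$ has order $nq^3$. If $\sigma_i$ has order $(i/n)^\alpha$ with $\alpha>1$, the scale drops to $nq^{\alpha+2}$.

We do not know whether the factor 2 is necessary for undamped OBS. Our results also do not cover rates $q\to1$, or the approximations that SparseGPT makes to OBS.

## 4. Conditional Perceptrons with Correlated Inputs

In this section, $\mathbf X\sim N(\mathbf 0,\Sigma)$ is independent of the weights. We condition on $\mathbf W$ and write $V\triangleq\mathbf W^T\Sigma\mathbf W$.

### 4.1. Exiting on the Pruned Neuron

The conditional perceptron of [13] outputs the sign of a pruned local field if its magnitude is at least $\tau$, and evaluates the full neuron otherwise. Let us use the OBS vector $\mathbf v\triangleq\mathbf W-\boldsymbol\mu(Q_k)$, with $1\le k<n$, for the first stage.

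The vector $\Sigma\boldsymbol\mu(Q_k)$ is supported on $Q_k$, where $\mathbf v$ vanishes. Hence, the omitted field $\boldsymbol\mu(Q_k)^T\mathbf X\sim N(0,D_{\rm obs}(k))$ is independent of $\mathbf v^T\mathbf X$. For any teacher, the generalization error thus exceeds that of the full neuron by at most $\Phi(-\tau/\sqrt{D_{\rm obs}(k)})$. The full neuron is evaluated with probability at most $\tau/\sqrt{V-D_{\rm obs}(k)}$. Theorems 1 and 4 bound the error $D_{\rm obs}(k)$ that enters both expressions.

### 4.2. Comparing with Adaptive Schemes

A general *reading scheme* knows $\mathbf W$ and $\Sigma$ and reads the inputs one at a time. Based on the values seen and on private randomness, it decides which input to read next, when to stop, and what to output. An *OBS exit scheme* is a reading scheme that reads the inputs in the reverse of the order in which OBS removes their weights. It only decides when to stop and what to output. We measure savings by the number of inputs left unread, and do not charge for arithmetic.

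**Theorem 6** *Let $\mathbf W\sim N(\mathbf 0,I)$ and $\mathbf X\sim N(\mathbf 0,\Sigma)$. For every $\delta>0$, there are $q_1,C,c>0$ with the following property. For every positive definite $\Sigma$ and every integer $1\le y\le q_1n$, the statement below holds with probability at least $1-Ce^{-cy}$ over $\mathbf W$.*

*For every reading scheme that leaves $\bar J$ inputs unread on average, some OBS exit scheme produces the same joint law of the output and $\mathbf W^T\mathbf X$, and leaves at least*

$$\frac{\bar J}{(\frac23+\delta)\,\ell(n/y)}-y$$

*inputs unread on average.*

In particular, the two schemes disagree with the full neuron equally often. Suppose some adaptive scheme skips a fixed small fraction $\Delta$ of the inputs. Taking $y=\lceil\Delta n/\log^2(1/\Delta)\rceil$ and $n$ large, we find that an OBS exit scheme skips a fraction at least $(\frac32-o(1))\Delta/\ell(1/\Delta)$, where $o(1)$ vanishes as $\Delta\to0$. The same reading order serves every accuracy target.

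## Appendix A. Proof of Theorem 1

### A.1. Auxiliary results on the surviving weights

Ties in (3) have probability zero, since the weights are independent and have densities. We ignore them. After $k$ steps, associate with each surviving index $j\notin Q_k$ the set

$$I_j\triangleq\bigcup_{r=1}^k\bigl[\mu_j(Q_{r-1})-t_r\kappa_j(Q_{r-1}),\ \mu_j(Q_{r-1})+t_r\kappa_j(Q_{r-1})\bigr]. \tag{10}$$

This set is determined by the removed indices, their order, and their weights. Let $\nu_j$ be the law of $W_j$, and define

$$u_j\triangleq\nu_j(I_j),\qquad\rho_j\triangleq\frac{u_j}{1-u_j}.$$

**Lemma 7** *Let $t\triangleq\max_{r\le k}t_r$. Each $I_j$ is an interval that contains $0$ and has length at least $2t\kappa_j(Q_k)$.*

**Proof** The first interval in (10) is centered at $0$. Since $K^Q$ is positive semidefinite, $|K^Q_{ji}|\le\kappa_j(Q)\kappa_i(Q)$. Hence, (2) gives

$$|\mu_j(Q_r)-\mu_j(Q_{r-1})|\le t_r\kappa_j(Q_{r-1}).$$

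Each interval in (10) thus contains the center of the next, and their union is connected. The length bound follows from $\kappa_j(Q_{r-1})\ge\kappa_j(Q_k)$. ■

The next lemma bounds the total size of these intervals. Its proof is a thinning argument in the spirit of Clarkson and Shor [3].

**Lemma 8** *For every $s\in(0,1)$,*

$$\mathrm E\prod_{j\notin Q_k}(1+s\rho_j)\le(1-s)^{-k}. \tag{11}$$

**Proof** Fix distinct indices $\mathbf j=(j_1,\ldots,j_k)$ and values $\mathbf x\in\mathbb R^k$ for their weights. Set $Q_r=\{j_1,\ldots,j_r\}$ and

$$t_r=\frac{|x_r-\mu_{j_r}(Q_{r-1})|}{\kappa_{j_r}(Q_{r-1})}.$$

Then $\boldsymbol\mu(Q_r)$, $t_r$, $I_j$, and $u_j$ are functions of $(\mathbf j,\mathbf x)$ alone. Let $\mathcal A_{\mathbf j}$ be the set of $\mathbf x$ such that, at every step $r$, index $j_r$ has a smaller ratio in (3) than each of $j_{r+1},\ldots,j_k$.

OBS makes the removals $\mathbf j$ exactly when $\mathbf W_{\mathbf j}\in\mathcal A_{\mathbf j}$ and $W_j\notin I_j$ for all $j\notin Q_k$. Given $\mathbf W_{\mathbf j}=\mathbf x$, the second condition has probability $\prod_{j\notin Q_k}(1-u_j)$. In particular, the $\rho_j$ are almost surely finite along the actual run. The left side of (11) is at most

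$$\sum_{\mathbf j}\int_{\mathcal A_{\mathbf j}}\prod_{j\notin Q_k}(1-u_j+su_j)\,\mathrm d\nu_{\mathbf j}(\mathbf x), \tag{12}$$

where $\nu_{\mathbf j}$ is the law of $\mathbf W_{\mathbf j}$.

Now, protect each index independently with probability $s$, and run OBS with the minimum in (3) restricted to unprotected indices. This run makes the removals $\mathbf j$ exactly when three conditions hold:

- None of $j_1,\ldots,j_k$ is protected.
- $\mathbf W_{\mathbf j}\in\mathcal A_{\mathbf j}$.
- Every other index $j$ is protected or has $W_j\notin I_j$.

The probability of this event is $(1-s)^k$ times the integral in (12). The events for different $\mathbf j$ are disjoint, so (12) is at most $(1-s)^{-k}$. ■

### A.2. An auxiliary bound for all masks

**Lemma 9** *Let the weights be independent with densities bounded by $b$. Suppose $K=F+G$, where $F$ and $G$ are deterministic and positive semidefinite, and $\operatorname{rank}F\le k$ with $k\ge1$. Let $B$ be a deterministic set with $\sum_{j\notin B}\sqrt{G_{jj}}\le S$. If $1\le d\le n-|B|-k$, then, with probability at least $1-e^{-d}$,*

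$$D_{\rm opt}(|B|+k+d)\ge D_0\triangleq\frac{d^3}{2\pi e^6b^2S^2}\Bigl(\frac k{e^2n}\Bigr)^{2k/d}.$$

**Proof** Every set of size $|B|+k+d$ contains a set $Q$ of size $k+d$ that is disjoint from $B$. By monotonicity of $D$, it suffices to consider such sets.

Fix $Q$. Choose a $d\times(k+d)$ matrix $A$ of rank $d$ with $AF_{QQ}=0$. If $D(Q)\le D_0$, then $\mathbf W_Q=K_{QQ}^{1/2}\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|^2\le D_0$. Thus, $A\mathbf W_Q$ lies in a fixed ellipsoid of volume

$$\omega_dD_0^{d/2}\det(AK_{QQ}A^T)^{1/2}=\omega_dD_0^{d/2}\det(AG_{QQ}A^T)^{1/2}, \tag{13}$$

where $\omega_d\le(2\pi e/d)^{d/2}$ is the volume of the unit ball.

Let $g_j\triangleq\sqrt{G_{jj}}$ and $\Lambda\triangleq\operatorname{diag}(g_j:j\in Q)$. Write $G_{QQ}=\Lambda R\Lambda$, where $R$ is positive semidefinite with diagonal entries at most $1$. The matrix $A\Lambda$ has rank $d$, because (13) is positive. Hence, $A\Lambda=(A\Lambda^2A^T)^{1/2}O$, where $O$ has orthonormal rows. By the inequality of arithmetic and geometric means,

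$$\det(ORO^T)\le\Bigl(\frac{k+d}d\Bigr)^d\le e^k.$$

The Cauchy–Binet formula now yields

$$\det(AG_{QQ}A^T)\le e^k\sum_{T\subset Q,\,|T|=d}\det(A_T)^2\prod_{j\in T}g_j^2\le e^{2k+d}\det(A_{T(Q)})^2\prod_{j\in T(Q)}g_j^2,$$

where $T(Q)$ indexes a largest term of the sum, which has at most $e^{k+d}$ terms.

Given the weights outside $T(Q)$, the vector $A\mathbf W_Q$ has density at most $b^d/|\det A_{T(Q)}|$. Multiplying by (13), we obtain

$$\mathrm P(D(Q)\le D_0)\le e^{k+d/2}\,b^d\omega_dD_0^{d/2}\prod_{j\in T(Q)}g_j.$$

A given set $T$ equals $T(Q)$ for at most $\binom nk\le(en/k)^k$ sets $Q$. The sum of $\prod_{j\in T}g_j$ over all $d$-sets $T$ disjoint from $B$ is at most $S^d/d!\le(eS/d)^d$. A union bound therefore gives a total probability of at most

$$\Bigl(\frac{e^2n}k\Bigr)^k\Bigl(\frac{\sqrt{2\pi}\,e^2bS\sqrt{D_0}}{d^{3/2}}\Bigr)^d=e^{-d}.\qquad■$$

### A.3. Proof of the theorem

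**Step-1:** We bound the total size of the intervals. Let $s=\epsilon/5$. By Lemma 8 and Markov's inequality, with probability at least $1-e^{-s^2k}$,

$$\sum_{j\notin Q_k}\log(1+s\rho_j)\le k\log\frac1{1-s}+s^2k\le sk\Bigl(\frac1{1-s}+s\Bigr).$$

Since $\log(1+s\rho)\ge s\min\{1,\rho\}/(1+s)$, this implies

$$\sum_{j\notin Q_k}\min\{1,\rho_j\}\le(1+s)\Bigl(\frac1{1-s}+s\Bigr)k\le(1+\epsilon)k. \tag{14}$$

**Step-2:** We deduce (6) from (14). Let $t=\max_{r\le k}t_r$ and $\kappa_j=\kappa_j(Q_k)$. By Lemma 7, $I_j$ contains $[0,t\kappa_j]$ or $[-t\kappa_j,0]$. Hence, (4) gives $u_j\ge\beta\min\{1,t\kappa_j/L\}$.

Let $B\triangleq\{j:t\kappa_j\ge L\}$. Each $j\in B$ contributes at least $\beta/(1-\beta)$ to (14). Thus,

$$k+|B|\le k+(1+\epsilon)k\,\frac{1-\beta}\beta\le\frac{(1+\epsilon)k}\beta,$$

so the pair $(Q_k,B)$ is admissible in (5). Each surviving $j\notin B$ contributes at least $\beta t\kappa_j/L$ to (14). It follows that $\beta tS/L\le2k$. Since $D_{\rm obs}(k)\le kt^2$, we obtain (6).

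**Step-3:** Let $(Q,B)$ attain the minimum in (5). This pair does not depend on the weights. Apply Lemma 9 with $G=K^Q$ and $F=K-K^Q$, which has rank $k$. Since $|B|+k\le k_0$ and $D_{\rm opt}$ is nondecreasing, we obtain (7). Combining (6) and (7) gives (8). ■

## Appendix B. Proof of Corollary 2

The function $\Phi(x)-\frac12$ is concave on $[0,\infty)$, so (4) holds with $\beta=\Phi(L)-\frac12$. Choose $L$ large and $\epsilon$ small so that $(1+\epsilon)q/\beta<q'$. Apply Theorem 1 with $k=\lceil qn\rceil$ and $d=\lceil q'n\rceil-k_0$. For large $n$, both $k/n$ and $d/n$ are bounded away from zero. The factor in (8) is then bounded, and the failure probability is exponentially small. Small $n$ are covered by increasing $C$. ■

## Appendix C. Proof of Theorem 3

**Step-1:** We prove (a). Apply Theorem 1 with $\epsilon=L=1$, so that $k_0=O(k)$. Put $x=n/k$ and $d=\lceil(\frac23+\frac\delta2)\ell(x)k\rceil$. As $x\to\infty$, we have $k_0+d\le n$, and the logarithm of the factor in (8) is at most

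$$\Bigl(-3+\frac2{2/3+\delta/2}+o(1)\Bigr)\log\log x.$$

This is negative once $x$ is large. In that case, $D_{\rm obs}(k)<D_{\rm opt}(k_0+d)$, and therefore $m^\star(k)<k_0+d\le(\frac23+\delta)\ell(x)k$.

**Step-2:** We construct the covariance for (b). Fix a small $\eta\in(0,\frac12)$. By increasing $C$, we may assume that $k$ is large enough that $r\triangleq\lfloor k/(1+\eta)\rfloor\ge(1-\eta)k$. Let $M\triangleq\lfloor n/r\rfloor$, and divide the indices into $r$ blocks of size $M$ or $M+1$.

Let $K$ be block diagonal with blocks $I+M^4\mathbf 1\mathbf 1^T$. Then $D$ is additive over the blocks. For $Q$ within one block, the Sherman–Morrison formula gives

$$D(Q)=\min_{\theta\in\mathbb R}\Bigl[\sum_{j\in Q}(W_j-\theta)^2+\frac{\theta^2}{M^4}\Bigr]. \tag{15}$$

**Step-3:** We bound $D_{\rm obs}(k)$ from below. In an untouched block, all $\mu_j$ vanish and all $\kappa_j$ are equal. The first weight that OBS removes from a block is thus the one of smallest magnitude.

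Let $\Delta_i(l)$ be the difference between the $(l+1)$th smallest and the smallest magnitude in block $i$. Suppose OBS removes $l_i+1$ weights from this block, and set $l_i=0$ if it removes none. By (15), the block contributes at least $\Delta_i(l_i)^2/2$ to the error. Moreover, $\sum_il_i\ge k-r\ge\eta r$.

The density of $|W_j|$ is at most $1$. Hence, $\Delta_i(l)$ is at least the corresponding difference of uniform order statistics. For $l\ge1$, that difference has the law of the $l$th smallest of at most $2M$ uniform variables, whose density at $x$ is at most $(2M)^lx^{l-1}/(l-1)!$. Consequently,

$$\mathrm E\exp(-2Mz\Delta_i(l))\le z^{-l}\qquad\text{for all }z>0\text{ and }l\ge0.$$

Take $z=2e^{3/\eta}$. We use independence of the blocks, Markov's inequality, and a union bound over all vectors $(l_i)$ with $\sum_il_i\ge\eta r$. The probability that some such vector has $2Mz\sum_i\Delta_i(l_i)\le r$ is at most

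$$e^r\Bigl(\frac2z\Bigr)^{\eta r}\sum_{l_1,\ldots,l_r\ge0}2^{-\sum_il_i}=\Bigl(\frac2{e^2}\Bigr)^r.$$

Outside this event, the Cauchy–Schwarz inequality gives

$$D_{\rm obs}(k)\ge\frac r{8M^2z^2}. \tag{16}$$

**Step-4:** We exhibit a larger mask. Let

$$a\triangleq\Bigl\lfloor\bigl(\tfrac23-\eta\bigr)\ell(M)\Bigr\rfloor,\qquad h\triangleq\frac1{2Mz\sqrt a}.$$

Choose $M$ disjoint intervals of length $h$ in $[0,1]$. Each has Gaussian measure between $h/5$ and $h$. A given interval contains at least $a$ of the first $M$ weights of a block with probability at least

$$\binom Ma\Bigl(\frac h5\Bigr)^a(1-h)^M\ge\frac12\bigl(10za^{3/2}\bigr)^{-a}\ge M^{-1+\eta}.$$

The last inequality holds for large $M$, because $\frac32a\log a\le(1-\frac32\eta)\log M$ and $a\log(10z)=o(\log M)$.

Multinomial counts are negatively associated [12]. The probability that all $M$ counts are below $a$ is therefore at most the product of the individual probabilities, which is at most $\exp(-M^\eta)\le\eta/2$ for large $M$. By Hoeffding's inequality, with probability at least $1-e^{-\eta^2r/2}$, at least $(1-\eta)r$ blocks have $a$ weights in one interval.

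Remove these weights. Taking $\theta$ in (15) to be the midpoint of the interval, we see that each such block costs at most

$$\frac{ah^2}4+\frac1{M^4}\le\frac1{8M^2z^2}$$

for $M\ge4z$. Comparing with (16), we obtain $m^\star(k)\ge(1-\eta)^2ak$. Since $\ell(M)/\ell(n/k)\to1$ as $n/k\to\infty$, part (b) follows by taking $\eta$, and then $q_0$, small enough. ■

## Appendix D. Proofs of Theorem 4 and Corollary 5

### D.1. An auxiliary result on Lewis weights

Let $\tilde\kappa_j(Q)$ denote $\kappa_j(Q)$ computed for $\Sigma+\Gamma$ in place of $\Sigma$.

**Lemma 10** *Equation (9) has a unique solution, and $N$ takes every value in $(0,n)$ as $\lambda$ varies. For every $Q$, the numbers $m_j\triangleq\Gamma_{jj}\tilde\kappa_j(Q)^2$ satisfy*

$$m_j\le1,\qquad m_j\le\lambda\tilde\kappa_j(Q)\le\lambda\kappa_j(Q),\qquad\sum_jm_j\ge N-|Q|. \tag{17}$$

**Proof** With $p_j=e^{-x_j}$, equation (9) is the stationarity condition for

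$$\sum_je^{-x_j}+\log\det\bigl(\Sigma+\lambda^2\operatorname{diag}(e^{x_1},\ldots,e^{x_n})\bigr).$$

The determinant is a polynomial in the $e^{x_j}$ with positive coefficients, so its logarithm is convex in $\mathbf x$. The whole function is coercive and has a positive definite Hessian. It thus has a unique stationary point, which depends continuously on $\lambda$.

The $p_j$ are the diagonal entries of $\Pi\triangleq\Gamma^{1/2}(\Sigma+\Gamma)^{-1}\Gamma^{1/2}$. Since $0\prec\Pi\prec I$, they lie in $(0,1)$. Equation (9) also gives

$$\frac{\lambda^2}{\Sigma_{jj}+\lambda^2}\le p_j\le\lambda\sqrt{K_{jj}}.$$

Thus, $N\to0$ as $\lambda\to0$, and $N\to n$ as $\lambda\to\infty$.

The $m_j$ are the diagonal entries of $\Pi^Q\triangleq\Pi-\Pi_{:,Q}\Pi_{QQ}^{-1}\Pi_{Q,:}$. The matrix $\Pi-\Pi^Q$ has rank $|Q|$ and lies between $0$ and $I$. Hence, $m_j\le p_j\le1$ and $\sum_jm_j\ge N-|Q|$. Next,

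$$\lambda^2\tilde\kappa_j(Q)^2=p_jm_j\ge m_j^2.$$

Finally, for $j\notin Q$, we have $\kappa_j(Q)^2=[(\Sigma_{Q^cQ^c})^{-1}]_{jj}$, which cannot increase when $\Gamma$ is added to $\Sigma$. ■

### D.2. Proof of the theorem

**Step-1:** We prove (a). Run OBS on $\Sigma+\Gamma$, and let $\tilde D_r$ be its error after $r$ steps, measured by $\Sigma+\Gamma$. This dominates the error measured by $\Sigma$.

Fix $1\le r\le(1-\epsilon)N$. Write $t=t_r$, and evaluate $\mu_j$, $\tilde\kappa_j$, and $m_j$ at $Q_{r-1}$, all for this run. By (17),

$$\sum_{j\notin Q_r}m_j\ge N-r\ge\epsilon N.$$

We split the indices $j\notin Q_r$ into two classes.

If $t\tilde\kappa_j\le2|\mu_j|$, then $m_j\le4\Gamma_{jj}\mu_j^2/t^2$. Since $\boldsymbol\mu^T\Gamma\boldsymbol\mu\le\tilde D_{r-1}$, this class contributes at most $4\tilde D_{r-1}/t^2$.

Otherwise, the interval $I_j$ after $r$ steps contains $[-t\tilde\kappa_j/2,\,t\tilde\kappa_j/2]$. Log-concavity of the Gaussian tail gives $\mathrm P(|W_j|>x)\le e^{-x\sqrt{2/\pi}}$. Therefore,

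$$\log(1+\rho_j/2)\ge\tfrac12\log(1+\rho_j)\ge t\tilde\kappa_j/6.$$

By Lemma 8 with $s=\frac12$, the left sides sum to at most $r\log2+N\le2N$, except with probability $e^{-N}$. Using $m_j\le\lambda\tilde\kappa_j$, we see that this class contributes at most $12\lambda N/t$.

We conclude that, with probability at least $1-Ne^{-N}$, every $r\le(1-\epsilon)N$ satisfies

$$\epsilon N\le\frac{4\tilde D_{r-1}}{t_r^2}+\frac{12\lambda N}{t_r}.$$

One of the two terms is at least $\epsilon N/2$. Hence,

$$\tilde D_r=\tilde D_{r-1}+t_r^2\le\Bigl(1+\frac8{\epsilon N}\Bigr)\tilde D_{r-1}+\Bigl(\frac{24\lambda}\epsilon\Bigr)^2.$$

Multiplicative recursions of this kind also drive the analysis of greedy subset selection in [1]. Iterating from $\tilde D_0=0$ gives $\tilde D_r\le e^{8/\epsilon}(24/\epsilon)^2\lambda^2N$.

**Step-2:** We prove (b). Let $k=\lfloor(1-\epsilon)N/2\rfloor$, which we may assume is positive. Choose $L$ large and the slack parameter of Theorem 1 small, both depending only on $\epsilon$, so that $k_0\le(1-\epsilon/2)N$. For every pair $(Q,B)$ admissible in (5), the bounds (17) give

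$$\lambda\sum_{j\notin B}\kappa_j(Q)\ge\sum_{j\notin B}m_j\ge N-k-|B|\ge\epsilon N/2.$$

Thus, $S\ge\epsilon N/(2\lambda)$, and (6) proves the claim.

**Step-3:** We prove (c). Let $H\triangleq\Gamma^{1/2}K\Gamma^{1/2}$, so that $\Pi=H(I+H)^{-1}$. Split $H=H_1+H_2$ spectrally, where $H_1$ carries the eigenvalues above $1/\epsilon$. Each of these contributes at least $1/(1+\epsilon)$ to $\operatorname{tr}\Pi=N$, so $\operatorname{rank}H_1\le k_1$. Moreover, $H_2\preceq(1+1/\epsilon)\Pi$.

The matrix $G\triangleq\Gamma^{-1/2}H_2\Gamma^{-1/2}$ therefore satisfies $G_{jj}\le2p_j^2/(\epsilon\lambda^2)$. Apply Lemma 9 with $F=K-G$, rank bound $k_1$, $B=\emptyset$, and $S=\sqrt{2/\epsilon}\,N/\lambda$. ■

### D.3. Proof of the corollary

Choose $\epsilon$ so that $(1-\epsilon)(q+q')/2>q$ and $(1+\epsilon)(q+q')/2<q'$. For large $n$, Theorem 4(a) removes at least $\lceil qn\rceil$ weights with error $O(\lambda^2n)$. Theorem 4(c), with $d=\lceil q'n\rceil-k_1$, bounds $D_{\rm opt}(\lceil q'n\rceil)$ below by a constant multiple of $\lambda^2n$. All constants depend only on $q$ and $q'$. ■

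## Appendix E. Proof of Theorem 6

The first two steps hold for any fixed $\mathbf W$. They rest on the fact that Gaussian conditional variances do not depend on the observed values, which also underlies the classical results on adaptive linear information [17].

**Step-1:** We generate a run of the given scheme from a standard Brownian motion $Z$ on $[0,V]$. When the unread set is $Q$, the conditional variance of $\mathbf W^T\mathbf X$ is $D(Q)$. We maintain the property that its conditional mean is $Z(V-D(Q))$.

Suppose the scheme reads input $i\in Q$ next. This input equals its conditional mean plus its conditional standard deviation times a standard normal variable $\xi$. Reading it changes the conditional mean of $\mathbf W^T\mathbf X$ by $a\xi$, where $a$ is determined by $(Q,i)$ and

$$a^2=D(Q)-D(Q\setminus\{i\}).$$

If $a\ne0$, take $\xi$ to be the increment of $Z$ over the next $a^2$ units of time, divided by $a$. If $a=0$, draw $\xi$ independently. By the strong Markov property, $\xi$ is standard normal and independent of the past. The simulated run thus has the correct law.

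If we go on reading after the scheme stops, the simulated local field ends at $Z(V)$. Hence, the simulated output, the number $J$ of inputs left unread, and $Z(V)$ have the correct joint law. To produce the output, the simulation uses $Z$ only up to time $V-D_{\rm opt}(J)$.

**Step-2:** We generate $Z$ from the real input. Read the inputs in the reverse OBS order, so that the unread sets are $Q_n,Q_{n-1},\ldots,Q_0$. The successive conditional means of $\mathbf W^T\mathbf X$ have the law of a Brownian motion sampled at the times $V-D_{\rm obs}(k)$, for $k=n,\ldots,0$. Joining them by independent Brownian bridges gives a Brownian motion $Z$ with $Z(V)=\mathbf W^T\mathbf X$.

The OBS exit scheme runs the simulation of Step-1 on this $Z$ and returns its output. It reads another real input only when the simulation needs $Z$ beyond the part already constructed. The number $J'$ of real inputs left unread then satisfies

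$$J'\ge\max\{k:D_{\rm obs}(k)\le D_{\rm opt}(J)\}. \tag{18}$$

**Step-3:** Let $q_0\le\frac1{16}$ be as in Theorem 3, and note that $\ell$ is increasing on $[16,\infty)$. Choose $q_1\le q_0$ so that $\frac23\ell(1/q_1)\ge1/q_0$. Put $\chi\triangleq(\frac23+\delta)\ell(n/y)$.

By Theorem 3(a) and a union bound, with probability at least $1-Ce^{-cy}$, we have $m^\star(k)\le\chi k$ for all $y\le k\le q_0n$. For $k>q_0n$, the same bound follows from $m^\star(k)\le n$.

On this event, suppose first that $k=J'+y$ is at most $n$. By (18), $D_{\rm obs}(k)>D_{\rm opt}(J)$, and hence

$$J\le m^\star(k)\le\chi(J'+y).$$

If $J'+y>n$, the bound $J\le\chi(J'+y)$ is immediate. Taking expectations gives $\mathrm EJ'\ge\bar J/\chi-y$, as claimed. ■
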